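# A direct proof of an optimality system for shape optimization with a non-smooth PDE constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Betz established an optimality system for a planar design problem whose semilinear state equation has a non-differentiable nonlinearity. It consists of an adjoint equation, an inclusion for the multiplier, a gradient inclusion involving a boundary measure, and sign conditions. We prove this system by solving one linear equation, applying the comparison principle, and writing down the sequences that the gradient inclusion requires. No approximating control problem is used, and the argument works for every admissible shape. We then characterize the optimal shapes under the original hypotheses, which also yields the pointwise boundary equation conjectured by Betz.

**Key words.** Shape optimization, non-smooth PDEs, optimality systems, comparison principle

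## 1. Introduction

This note concerns the design problem

$$
\min_{\Omega\in\mathcal O}\ \int_E (y_\Omega-y_d)^2\,dx+\alpha|\Omega|
\quad\text{s.t.}\quad -\Delta y_\Omega+\beta(y_\Omega)=f\ \text{ in }\Omega,\quad y_\Omega=0\ \text{ on }\partial\Omega. \tag{$P_\Omega$}
$$

Here $D\subset\mathbb R^2$ is a bounded $C^{1,1}$ domain, $E$ is a subdomain with $\bar E\subset D$, and $f\in L^2(D)$, $y_d\in L^2(E)$, $\alpha\ge0$. The monotone function $\beta$ need not be differentiable. As in the functional variational approach [7, 8], shapes are described by functions in

$$
\mathcal F:=\{g\in C^2(\bar D):\ g\le0\text{ in }E,\ \ |\nabla g|+|g|>0\text{ in }D,\ \ g>0\text{ on }\partial D\}.
$$

We set $\Omega_g:=\operatorname{int}\{x\in D:g(x)\le0\}$. The family $\mathcal O$ consists of the components of the sets $\Omega_g$, $g\in\mathcal F$, that contain $E$. We write $(P)$ for the corresponding minimization over $g\in\mathcal F$, with volume term $\alpha|\Omega_g|$.

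Betz [3, Thms. 4.1 and 4.5] derived an optimality system for local minimizers of $(P)$ and for optimal shapes of $(P_\Omega)$. That proof, the only one we know, approximates $(P)$ by penalized control problems on $D$ [1] and takes their optimality conditions from [2]. It then passes to the limit by tracking level curves with Hamiltonian systems. The later paper [4] obtains necessary conditions in primal form by differentiating the state with respect to $g$.

Our proof uses none of these results. The gradient inclusion asks for sequences $h_\varepsilon,\tilde y_\varepsilon,\tilde p_\varepsilon$ that converge to a boundary measure $\delta$, the state $y$ and the adjoint state $p$, and satisfy $-\varepsilon^{-1}h_\varepsilon\tilde y_\varepsilon\tilde p_\varepsilon\rightharpoonup\alpha\delta$. The measure can be approximated from outside the shape, where $y=p=0$. There one has

$$
-\frac1\varepsilon\,h_\varepsilon\,(y+\sqrt\varepsilon)\,(p-\alpha\sqrt\varepsilon)=\alpha h_\varepsilon ,
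$$

and a cutoff completes the construction. This identity is the new step. The setting and the system are those of [3], where the sign conditions are also based on comparison, applied to the penalized states. We compare directly on the shape.

The argument never uses optimality, so the system of [3] does not distinguish optimal shapes from other admissible ones. We therefore also determine what optimality does imply under the hypotheses of [3].

Section 2 contains the assumptions and two elementary lemmas, and Section 3 approximates the boundary measure. The main result is proved in Section 4.1. Section 4.2, on the role of optimality, is not needed for that proof.

## 2. Standing assumptions and auxiliary results

**Assumption 2.1.** The function $\beta:\mathbb R\to\mathbb R$ is nondecreasing, locally Lipschitz continuous and directionally differentiable.

This is assumed throughout. We denote the one-sided derivatives by $\beta'_\pm$ and put

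$$
I(z):=\big[\min\{\beta'_-(z),\beta'_+(z)\},\ \max\{\beta'_-(z),\beta'_+(z)\}\big].
$$

As in [3], the state on an admissible shape $\Omega$ is the unique solution of the state equation in $H_0^1(\Omega)\cap H^2(\Omega)\subset C(\bar\Omega)$. States, adjoint states and $y_d$ are extended by zero to $D$. The next hypothesis, [3, Assumption 2.10], enters the main result only through the sign conditions.

**Assumption 2.2.** We have $y_d\in H_0^1(E)$ and $\Delta y_d\in L^2(E)$. With $f_d:=\chi_E(-\Delta y_d+\beta(y_d))+\chi_{D\setminus E}\,\beta(0)$, either

$$
\text{(a)}\quad f\ge f_d\ \text{ a.e. in }D\qquad\text{or}\qquad\text{(b)}\quad f\le f_d\ \text{ a.e. in }D .
$$

Following [3], $\Delta$ is the distributional Laplacian $H_0^1(D)\to H^{-1}(D)$. Thus $\Delta y_d\in L^2(E)$ means that the Laplacian of the zero extension is an $L^2(D)$ function vanishing outside $E$. Since $y_d$ has compact support in $D$, it follows that $y_d\in H^2(D)$ and

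$$
-\Delta y_d+\beta(y_d)=f_d\quad\text{a.e. in }D. \tag{2.1}
$$

Equation (2.1) is also used in step (iv) of the proof of [3, Thm. 4.1]. Example 4.5 shows that the sign conditions would be false if the Laplacian were taken only inside $E$.

**Lemma 2.3.** *Let $g\in\mathcal F$. Then $Z:=\{g=0\}$ is a compact $C^2$ submanifold of $D$, and $\Omega_g=\{g<0\}$. The set $\Omega_g$ has finitely many components. Each is a $C^2$ domain whose boundary is open and closed in $Z$.*

*Proof.* The set $Z$ is compact, avoids $\partial D$, and $\nabla g\ne0$ on it. Hence each point of $Z$ has a neighbourhood $U$ in which $g$ is one coordinate of a $C^2$ diffeomorphism onto a square centred at the origin. In particular, $g$ changes sign at that point, which gives $\Omega_g=\{g<0\}$. The connected set $U\cap\{g<0\}$ lies in a single component, whose boundary in $U$ is $Z\cap U$. Finitely many such $U$ cover $Z$, and every component has a boundary point in $Z$. ∎

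The proof also shows that $g>0$ outside $\overline{\Omega_g}$, so this further condition in the definition of the admissible functions in [3] holds automatically.

**Lemma 2.4 (Comparison).** *Let $\omega$ be bounded and open, and let $u,v\in H^2(\omega)$. Let $b(x,\cdot)$ be nondecreasing, with $b(\cdot,u),b(\cdot,v)\in L^2(\omega)$. If*

$$
-\Delta v+b(\cdot,v)\le-\Delta u+b(\cdot,u)\ \text{ a.e. in }\omega\qquad\text{and}\qquad (v-u)^+\in H_0^1(\omega),
$$

*then $v\le u$ in $\omega$.*

*Proof.* Testing with $w=(v-u)^+$ gives $\int_\omega|\nabla w|^2\le-\int_\omega(b(\cdot,v)-b(\cdot,u))\,w\le0$. Thus $w=0$. ∎

We use two textbook facts about a bounded planar $C^2$ domain $\omega$. The second is needed only in Section 4.2.

**(F1)** If $0\le c\in L^\infty(\omega)$ and $r\in L^2(\omega)$, then $-\Delta u+cu=r$ has a unique solution in $H_0^1(\omega)\cap H^2(\omega)$ [5, Thm. 9.15].

**(F2)** If $0\le u\in H^2(\omega)$ satisfies $-\Delta u+Lu\ge0$ for a constant $L\ge0$ and vanishes at a point of $\omega$, then $u\equiv0$ [5, Thm. 8.19].

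## 3. Approximation of the boundary measure

Fix $s>1$ and put $X:=H^s(D\setminus\bar E)$. Let $g\in\mathcal F$, and let $\Gamma$ be open and closed in $Z=\{g=0\}$. We define $\delta_\Gamma\in C(\bar D\setminus E)^\star$ by

$$
\delta_\Gamma(\phi):=\int_\Gamma\frac{\phi}{|\nabla g|}\,d\xi .
$$

The open set $G:=\{x\in D:g(x)>0\}$ is contained in $D\setminus\bar E$. So the same formula defines an element of $X^\star$, with $\phi$ understood as its trace from $G$. If $\Gamma\cap\bar E=\emptyset$, as in [3], then $\phi\in X$ is continuous near $\Gamma$ and the trace is its pointwise value.

Let $H_\varepsilon\in C^1(\mathbb R;[0,1])$ be the regularized Heaviside function of [3]. It equals $0$ on $(-\infty,0]$, $v^2(3\varepsilon-2v)/\varepsilon^3$ for $v\in(0,\varepsilon)$, and $1$ on $[\varepsilon,\infty)$. Choose $\eta\in C_c^\infty(D)$ with $\eta=1$ near $\Gamma$, with $\nabla g\neq0$ on $\operatorname{supp}\eta$, and with $Z\cap\operatorname{supp}\eta=\Gamma$.

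The following limit is classical; compare [6, Thm. 6.1.5]. The possibility of proving it by the divergence theorem is mentioned in [3, Rem. 4.2].

**Lemma 3.1.** *The continuous functions $h_\varepsilon:=\eta H'_\varepsilon(g)$ vanish outside $G$, and $h_\varepsilon\rightharpoonup\delta_\Gamma$ in $X^\star$ as $\varepsilon\searrow0$.*

*Proof.* The first claim holds because $H_\varepsilon'=0$ on $(-\infty,0]$. Given $\phi\in X$, put $W:=\eta\phi\,\nabla g/|\nabla g|^2\in H^1(G;\mathbb R^2)$. This field vanishes near $\partial G\setminus\Gamma$. On $\Gamma$ we have $H_\varepsilon(g)=0$, and the outer normal of $G$ is $-\nabla g/|\nabla g|$. The divergence theorem and dominated convergence give

$$
\int_G h_\varepsilon\phi\,dx=\int_G\nabla\big(H_\varepsilon(g)\big)\cdot W\,dx=-\int_G H_\varepsilon(g)\operatorname{div}W\,dx\ \longrightarrow\ -\int_G\operatorname{div}W\,dx=\delta_\Gamma(\phi).
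$$

Since $X$ is reflexive, this is weak convergence in $X^\star$. ∎

**Remark 3.2.** Although we do not need it, the same computation handles the varying level functions for which [3, Sec. 3] was developed. Let $g<0$ on $\bar E$ and $g_\varepsilon\to g$ in $C^2(\bar D\setminus E)$. Take $\Gamma=Z$ and $\operatorname{supp}\eta\subset D\setminus\bar E$. For small $\varepsilon$, we have $\nabla g_\varepsilon\ne0$ on $\operatorname{supp}\eta$, and $\eta=1$ at all points of $D\setminus\bar E$ where $H'_\varepsilon(g_\varepsilon)\ne0$. With $W_\varepsilon:=\eta\phi\nabla g_\varepsilon/|\nabla g_\varepsilon|^2$ we obtain

$$
\int_{D\setminus\bar E}H'_\varepsilon(g_\varepsilon)\phi\,dx=-\int_{D\setminus\bar E}H_\varepsilon(g_\varepsilon)\operatorname{div}W_\varepsilon\,dx\ \longrightarrow\ -\int_G\operatorname{div}W\,dx=\delta_Z(\phi).
$$

Indeed, $H_\varepsilon(g_\varepsilon)\to\chi_G$ boundedly a.e., and $\operatorname{div}W_\varepsilon\to\operatorname{div}W$ in $L^1$.

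## 4. The optimality system

For $y,p\in H_0^1(D)$, the set in the gradient inclusion of [3] is

$$
\begin{aligned}
\mathcal Q(\Gamma,y,p):=\Big\{w\in C(\bar D\setminus E)^\star:\ &-\tfrac1\varepsilon h_\varepsilon\tilde y_\varepsilon\tilde p_\varepsilon\rightharpoonup w\text{ in }X^\star\ \text{ for some } h_\varepsilon\rightharpoonup\delta_\Gamma\text{ in }X^\star,\\
&\ \tilde y_\varepsilon\rightharpoonup y\text{ in }H_0^1(D),\ \ \tilde p_\varepsilon\rightharpoonup p\text{ in }H_0^1(D)\Big\}.
\end{aligned}
$$

### 4.1. Proof of the main result

In [3], the symbol $\Omega_g$ also stands for the component containing $E$. The next statement covers both usages.

**Theorem 4.1 (System for shape functions).** *Let $g\in\mathcal F$. Let $\Omega$ be either $\Omega_g$ or its component containing $E$, and let $y$ be the state on $\Omega$. Let $\Gamma$ be either $\partial\Omega$ or $\{g=0\}$. Then there are $p\in H_0^1(\Omega)\cap H^2(\Omega)$ and a nonnegative $\zeta\in L^\infty(D)$ such that*

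$$
-\Delta p+\zeta p=2\chi_E(y-y_d)\ \text{ a.e. in }\Omega,\qquad p=0\ \text{ on }\partial\Omega, \tag{4.1a}
$$

$$
\zeta(x)\in I(y(x))\ \text{ a.e. in }D, \tag{4.1b}
$$

$$
\alpha\delta_\Gamma\in\mathcal Q(\Gamma,y,p). \tag{4.1c}
$$

*Under Assumption 2.2(a), moreover,*

$$
y\ge y_d\ \text{ in }E,\qquad y\ge0\ \text{ in }D\setminus E,\qquad p\ge0\ \text{ in }D. \tag{4.2}
$$

*Under Assumption 2.2(b), the three inequalities are reversed.*

*Proof.* (i) *Multiplier and adjoint state.* The function $\beta'_+$ is the pointwise limit of the continuous functions $z\mapsto n(\beta(z+1/n)-\beta(z))$, so it is Borel measurable. By Assumption 2.1 it is nonnegative and locally bounded. Since $y$ is bounded, $\zeta:=\beta'_+(y)$ is a nonnegative element of $L^\infty(D)$, and it satisfies (4.1b). By Lemma 2.3 and (F1), applied on each component of $\Omega$, equation (4.1a) has a solution $p\in H_0^1(\Omega)\cap H^2(\Omega)$.

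(ii) *Gradient inclusion.* Take $h_\varepsilon$ from Lemma 3.1. Choose $\theta\in C_c^\infty(D)$ with $\theta=1$ on $\operatorname{supp}\eta$, and set

$$
\tilde y_\varepsilon:=y+\sqrt\varepsilon\,\theta,\qquad \tilde p_\varepsilon:=p-\alpha\sqrt\varepsilon\,\theta .
$$

These functions converge to $y$ and $p$ strongly in $H_0^1(D)$. Wherever $h_\varepsilon\ne0$, we have $g>0$ and $\theta=1$, and hence $y=p=0$, $\tilde y_\varepsilon=\sqrt\varepsilon$ and $\tilde p_\varepsilon=-\alpha\sqrt\varepsilon$. Therefore

$$
-\frac1\varepsilon h_\varepsilon\tilde y_\varepsilon\tilde p_\varepsilon=\alpha h_\varepsilon\rightharpoonup\alpha\delta_\Gamma\quad\text{in }X^\star,
$$

which proves (4.1c).

(iii) *Signs.* Assume (a). Both $y$ and $y_d$ belong to $H_0^1(\Omega)\cap H^2(\Omega)$, and by (2.1),

$$
-\Delta y_d+\beta(y_d)=f_d\le f=-\Delta y+\beta(y)\quad\text{a.e. in }\Omega.
$$

Lemma 2.4 gives $y\ge y_d$ in $\Omega$. Since $y_d=0$ outside $E$ and $y=0$ outside $\Omega$, the first two inequalities in (4.2) follow. The right-hand side of (4.1a) is now nonnegative. Lemma 2.4 with $b(x,z)=\zeta(x)z$, $u=p$ and $v=0$ yields $p\ge0$. In case (b), exchange the roles of $u$ and $v$ in both comparisons. ∎

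Theorem 4.1 applies in particular to local minimizers of $(P)$, so it contains [3, Thm. 4.1]. We now obtain the main result, [3, Thm. 4.5].

**Theorem 4.2 (System for an optimal shape).** *Let $\Omega^\star\in\mathcal O$ be an optimal shape of $(P_\Omega)$, generated by $g\in\mathcal F$, with state $y^\star$. Then there are $p^\star\in H_0^1(\Omega^\star)\cap H^2(\Omega^\star)$ and $\zeta\in L^\infty(D)$ such that*

$$
\begin{gathered}
-\Delta p^\star+\zeta p^\star=2\chi_E(y^\star-y_d)\ \text{ a.e. in }\Omega^\star,\qquad p^\star=0\ \text{ on }\partial\Omega^\star,\\
\zeta\in I(y^\star)\ \text{ a.e. in }\Omega^\star,\qquad \zeta\in I(0)\ \text{ a.e. in }D\setminus\Omega^\star,\\
\alpha\delta_{\partial\Omega^\star}\in\mathcal Q(\partial\Omega^\star,y^\star,p^\star).
\end{gathered}
$$

*Under Assumption 2.2(a), we have $y^\star\ge y_d$ in $E$, $y^\star\ge0$ in $\Omega_g\setminus E$, and $p^\star\ge0$ in $\Omega_g$. Under Assumption 2.2(b), the reverse inequalities hold.*

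*Proof.* Apply Theorem 4.1 with $\Omega=\Omega^\star$ and $\Gamma=\partial\Omega^\star$, and recall that $y^\star=0$ outside $\Omega^\star$. ∎

**Remark 4.3.** Three hypotheses of [3] were not needed: the local convexity or concavity of $\beta$, the regularity $g\in H^s(D\setminus\bar E)$ with $s>3$, and the inequality $g<0$ on $\bar E$ (Assumptions 2.13, 3.1 and 3.4 there).

### 4.2. The role of optimality

In [3, Rem. 4.6] it is conjectured that the gradient inclusion can be replaced by

$$
\int_{\partial\Omega}\big(\alpha+\nabla y\cdot\nabla p\big)\frac{\phi}{|\nabla g|}\,d\xi=0\qquad\text{for all }\phi\in X. \tag{4.3}
$$

Under the hypotheses of that paper this is true, because they leave only a degenerate case. The proof uses the classical monotonicity of the state with respect to the domain.

**Proposition 4.4.** *Suppose that Assumption 2.2 holds, and let $g\in\mathcal F$ satisfy $g<0$ on $\bar E$. Let $\Omega$ be the component of $\Omega_g$ containing $E$, with state $y$. The following are equivalent:*

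1. *$\Omega$ is an optimal shape of $(P_\Omega)$;*
2. *$g$ is a local minimizer of $(P)$ with respect to the $L^2(D)$ norm;*
3. *$\alpha=0$ and $y=y_d$ in $\Omega$.*

*In this case $p=0$ in (4.1a). Consequently (4.3) holds, and (4.1c) is realized by the constant sequences $\tilde y_\varepsilon=y$ and $\tilde p_\varepsilon=p$.*

*Proof.* If 3 holds, the cost is zero, which gives 1 and 2. The right-hand side of (4.1a) also vanishes, so $p=0$ by (F1), and the last assertions follow.

Now assume 1 or 2. We may suppose that (a) holds, since otherwise we replace $(y,y_d,f,\beta)$ by $(-y,-y_d,-f,-\beta(-\,\cdot))$.

The function $|\nabla g|+|g|$ has a positive minimum on $\bar D$. Hence, for small $t>0$, we have $g+t\in\mathcal F$ and $g+t<0$ on $\bar E$. Let $\Omega_t$ be the component of $\Omega_{g+t}$ containing $E$, and let $y_t$ be its state. Then $\bar E\subset\Omega_t$ and $\overline{\Omega_t}\subset\Omega$. By (4.2), we have $y_t\ge y_d$ in $E$ and $y\ge0=y_t$ on $\partial\Omega_t$. Lemma 2.4 gives $y\ge y_t$ in $\Omega_t$, and so

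$$
0\le y_t-y_d\le y-y_d\quad\text{in }E .
$$

The nonempty open set $\Omega\cap\{-t<g<0\}$ is disjoint from $\Omega_{g+t}$. Thus $|\Omega_t|<|\Omega|$ and $|\Omega_{g+t}|<|\Omega_g|$. For small $t$, either optimality assumption now forces $\alpha=0$ and $y_t=y$ in $E$.

Let $L$ be a Lipschitz constant of $\beta$ on an interval containing the ranges of $y$, $y_t$ and $y_d$. The function $u=y-y_t\ge0$ satisfies $-\Delta u+Lu\ge0$ in $\Omega_t$ and vanishes in $E$. By (F2) it vanishes in $\Omega_t$, so $y=0=y_d$ on $\partial\Omega_t$. Next, $u=y-y_d\ge0$ satisfies $-\Delta u+Lu\ge f-f_d\ge0$ in $\Omega$ and vanishes on $\partial\Omega_t\subset\Omega$. A second application of (F2) gives $y=y_d$ in $\Omega$. ∎

In particular, if $\alpha>0$ and Assumption 2.2 holds, the boundary of any optimal shape must meet $\partial E$. Theorem 4.2 covers such shapes too.

Finally, we show that Assumption 2.2 has to be read as in Section 2.

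**Example 4.5.** Let $B_r$ denote the disc of radius $r$ about the origin. Take

$$
D=B_2,\quad E=B_1,\quad \beta=0,\quad \alpha=0,\quad f=-2\chi_E,\quad y_d=|x|^2-1\ \text{ in }E .
$$

If $\Delta y_d$ were computed only inside $E$, then $f_d=-4\chi_E\le f$, so (a) would hold. Let $R=e^{1/4}$ and $g=|x|^2-R^2$. This function is smooth, admissible and negative on $\bar E$. The state on $B_R$ is

$$
y=\tfrac12|x|^2-\tfrac34\ \text{ in }E,\qquad y=\ln|x|-\tfrac14\ \text{ in }B_R\setminus E .
$$

In $E$, the difference $y-y_d=\frac14-\frac12|x|^2$ is radial and has mean zero. By the mean value property, it is orthogonal in $L^2(E)$ to all square-integrable harmonic functions. The state of any other admissible shape differs from $y$ in $E$ by such a function, so $B_R$ is optimal. Nevertheless $y<0$ in $B_R\setminus E$, contrary to (4.2).
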